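# The Largest Quantum Query Speedup for General Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matrix game $\max_{x\in X}\min_{y\in\Delta_n}y^\top Ax$ with entry queries, where $X$ is the unit ball of an arbitrary known norm on $\mathbb R^d$ and the rows of $A$ lie in the dual ball. Suppose a quantum algorithm solves the game to error $1/4$ with $T\sqrt n$ queries, where $T\ge2$. If the row norm has a fixed Rademacher type $p\in(1,2]$ with bounded constant, and $q=p/(p-1)$, we show that $\tilde O(nT^q+d)$ classical queries suffice for every constant error. In particular, the speedup for type 2 is at most quadratic, up to logarithms. For every $q>2$ we construct norms that attain the exponent $q$, which gives matrix games with a super-quadratic quantum speedup. With no assumption on the norm, $(n+d)(T\log 4nd)^{O(\log T)}$ classical queries suffice at constant error, and this exponent is optimal up to a factor $O(\log\log T)$. All bounds count queries, not running time.

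## 1 Introduction

**Motivations.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with unit ball $K$ and dual unit ball $X$. A matrix with rows $A_1,\dots,A_n\in K$ defines the game

$$\sigma:=\max_{x\in X}\min_{y\in\Delta_n}y^\top Ax=\min_{y\in\Delta_n}\|A^\top y\|. \tag{1}$$

The condition on the rows says exactly that all payoffs lie in $[-1,1]$. An *$\epsilon$-solution* is a point $\bar x\in X$ with $\min_i\langle A_i,\bar x\rangle\ge\sigma-\epsilon$.

Li, Wang, Chakrabarti and Wu (2021) treated the strategy balls between $\ell_1$ and $\ell_2$. At constant error they obtained $\tilde O(n+d)$ classical and $\tilde O(\sqrt n+\sqrt d)$ quantum queries, the latter with a succinctly represented output. Both algorithms rest on $\ell_q$-sampling, which estimates a payoff from one entry without bias. They asked about the remaining exponents, and suggested that their method could serve other dual pairs of norms.

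This raises two questions about games in general. Must a geometry that admits a fast quantum algorithm also admit a classical sampling scheme? Is the speedup always at most quadratic? We answer the first question positively and the second negatively, and we find how large the gap can be.

**Contributions.** The norm is known in advance, and computation between queries is free.

**Input model:** a query $(i,j)$ returns $A_{ij}$.

**Quantum input model:** a query maps $|i,j,z\rangle$ to $|i,j,z\oplus A_{ij}\rangle$, with entries rounded to any finite precision that the algorithm chooses.

Let $R(n,\epsilon)$ and $Q(n,\epsilon)$ be the numbers of classical and quantum queries needed to output an $\epsilon$-solution explicitly, with probability at least $2/3$. We always take $0<\epsilon\le1/4$. Since $R\le nd$ and $Q=\Omega(\sqrt n+\sqrt d)$, the informative comparison is between the costs *per row*: $R/n$ classically, and

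$$T:=\max\{2,\;Q(n,1/4)/\sqrt n\}$$

quantumly. The norm has *type $p\in(1,2]$ with constant $\tau\ge1$* if $\mathbb E\|\sum_i\zeta_ia_i\|^p\le\tau^p\sum_i\|a_i\|^p$ for all vectors $a_i$, where the $\zeta_i$ are independent uniform signs. Throughout, $1/p+1/q=1$.

**Theorem 1 (Main Theorem).**

**(a)** *If the norm has type $p$ with constant $\tau$, then*
$$R(n,\epsilon)\le(nT^q+d)\,\big(q\tau\log(4nd)/\epsilon\big)^{O(q)}.$$
*For $p=2$ this gives $R(n,\epsilon)\le Q(n,1/4)^2\,(\tau\log(4nd)/\epsilon)^{O(1)}$.*

**(b)** *For every norm,*
$$R(n,\epsilon)\le(n+d)\,\big(T\log(4nd)/\epsilon\big)^{O(\log T)}.$$

**(c)** *Fix $q>2$ and take $n=d^2$. There is a sequence of norms of type $p$ with constant $3$ for which $T$ exceeds every fixed power of $\log d$ and*
$$R(n,1/4)\ge nT^q/(\log d)^{O(q^2)}.$$
*Another sequence of norms of type $p$ with constant $3$, with $d\to\infty$, has $R(n,1/4)\ge Q(n,1/4)^{2+c_q}$ for a constant $c_q>0$.*

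**(d)** *There is a sequence of norms with $n=d^2$, $T\to\infty$ and $\log d=(\log T)^{O(1)}$ for which*
$$R(n,1/4)\ge n\,T^{\Omega(\log T/\log\log T)}.$$

Thus the quadratic speedup is a consequence of type 2, which holds throughout the range of Li et al., and it can be beaten under any weaker type assumption. Over all norms, the largest gap per row is quasi-polynomial. The separating norms are built for the purpose by a probabilistic construction. We do not optimize the dependence on $\epsilon$.

The proof has two main ingredients.

- **A sampler from any quantum algorithm.** We smooth the acceptance probability with stable noise adapted to the norm. A bound on its derivative, followed by convex duality, gives a sparse unbiased estimator for every payoff (Theorem 2). This is a version of $\ell_q$-sampling for general norms.
- **Rows whose large entries only a quantum algorithm can find.** Each large entry is accompanied by vectors whose Fourier support encodes its position. This structure must survive all convex combinations and must help with *every* strategy $x\in X$. We obtain both properties in Theorem 3.

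**Related work.** Sublinear algorithms for $\ell_1$ and $\ell_2$ strategies are due to Grigoriadis and Khachiyan (1995) and Clarkson, Hazan and Woodruff (2012). Quantum versions were given by van Apeldoorn and Gilyén (2019) and Li, Chakrabarti and Wu (2019). Bouland et al. (2023) and Sannia et al. (2026) improve the dependence on $\epsilon$ for zero-sum games, and Karmarkar, O'Carroll and Sidford (2026) do so for matrix-vector queries. These works concern particular geometries. We know of no earlier classical simulation for arbitrary norms, and no earlier super-quadratic speedup for (1).

Polynomial relations between classical and quantum queries are known for total functions (Beals et al. 2001) and symmetric functions (Aaronson and Ambainis 2014). Such relations lose a power of the whole query count, whereas ours lose a power of $T$. Dequantization in the style of Tang (2019) assumes sampling access to the input, which we do not have.

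We borrow several ideas. Stable variables and submultiplicativity are standard in the theory of type (Maurey and Pisier 1976), and our shattering step is an easy case of the argument of Elton (1983). Hashing at many scales comes from streaming (Indyk and Woodruff 2005), and the block decomposition in Lemma 6 from compressed sensing (Candès, Romberg and Tao 2006). Hiding addresses behind a Fourier problem is inspired by Forrelation (Aaronson 2010) and cheat sheets (Aaronson, Ben-David and Kothari 2016).

## 2 Preliminaries and Notations

**Notations.** The constant $C$ and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. A function on $\mathbb R^d$ has *degree at most $k$* if it is a sum of Borel functions of at most $k$ coordinates each. Auxiliary symbols in Sections 3 and 4 are independent.

**Preliminaries for quantum computing.** We use amplitude amplification (Brassard et al. 2002), the hybrid argument and search lower bound (Bennett et al. 1997), and three further facts.

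- **(F1)** The acceptance probability of a $t$-query algorithm has degree at most $2t$ (Beals et al. 2001).
- **(F2)** Let $f$ be a total Boolean function and $g$ a partial Boolean-valued function over a finite alphabet. Their bounded-error quantum query complexities satisfy $Q(f\circ g)=\Omega(Q(f)Q(g))$ (Lee et al. 2011, Theorem 1.1 and Lemma 5.2). Also $Q(\mathrm{AND}_n)=\Theta(\sqrt n)$ and $Q(\mathrm{PARITY}_n)=\Theta(n)$.
- **(F3)** If the output of a quantum procedure has variance at most $v^2$, its mean can be estimated within $\delta\le v/2$, with probability $2/3$, using $O((v/\delta)\log^2(v/\delta))$ runs of the procedure and its inverse (Montanaro 2015).

**From payoffs to games.** A *payoff estimator of cost $I(\delta)$* receives $x\in X$, makes $I(\delta)$ queries to an unknown $a\in K$, and returns $\langle x,a\rangle$ within $\delta$ with probability at least $2/3$. The following reduction is multiplicative weights against best responses (Freund and Schapire 1999), with sampled rows.

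Let $\alpha$ be a small constant times $\epsilon$, and put $U=\lceil\alpha^{-2}\log4n\rceil$ and $h=\lceil(2\tau/\alpha)^q\rceil$.

> **Algorithm 1.** For $t=1,\dots,U$:
> 1. Define $\ell_t(i)=\sum_{s<t}\langle A_i,x_s\rangle$ and $y_t(i)\propto e^{-\alpha\ell_t(i)}$.
> 2. Draw $h$ independent rows from a distribution within $O(\alpha)$ of $y_t$ in total variation.
> 3. Read these rows, form their average $\bar a_t$, and choose $x_t\in X$ with $\langle\bar a_t,x_t\rangle=\|\bar a_t\|$.
>
> Return $\bar x=\frac1U\sum_tx_t$ and the $\bar a_t$ of least norm.

**Lemma 1.** *Let the norm have type $p$ with constant $\tau$. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-solution and an average of $h$ rows of norm at most $\sigma+\epsilon$. It takes $(nI(1/U)+d)\Gamma$ classical queries given a classical estimator, and $(\sqrt n\,I(1/U)+d)\Gamma$ quantum queries given a quantum one, where $\Gamma=(\tau\log(4n)/\epsilon)^{O(q)}$.*

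*Proof.* Let $E_t=\|\bar a_t-A^\top y_t\|$, with average $\bar E$. Symmetrization and type give $\mathbb EE_t\le2\tau h^{-1/q}+O(\alpha)=O(\alpha)$. The multiplicative weights regret bound gives

$$\sigma\le\frac1U\sum_t\|\bar a_t\|\le\frac1U\sum_t\langle A^\top y_t,x_t\rangle+\bar E\le\min_i\langle A_i,\bar x\rangle+2\alpha+\bar E\le\sigma+2\alpha+\bar E.$$

Both guarantees follow from Markov's inequality.

It remains to implement step 2. Since $\sum_{s<t}x_s/U\in X$, we can compute $\tilde\ell(i)$ within $1$ of $\ell_t(i)$. Taking medians reduces the failure probability to $(\alpha/nUh)^C$. Classically, do this for all rows and sample with weights $e^{-\alpha\tilde\ell(i)}$.

Quantumly, for each integer $|\theta|\le U+2$, search by amplitude amplification for a row with $\tilde\ell(i)\le\theta$. With high probability the least successful $\theta$ lies in $[\min\ell_t-1,\min\ell_t+2]$. Now choose $i$ uniformly and accept it with probability $\min\{1,e^{-\alpha(\tilde\ell(i)-\theta+3)}\}$. Acceptance has probability $\Omega(1/n)$, and the law of an accepted row is within $O(\alpha)$ of $y_t$. So each sample takes $O(\sqrt n)$ estimates, up to logarithms. ∎

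## 3 A Classical Algorithm from Any Quantum Algorithm

We first extract a simple test from a game solver.

**Lemma 2.** *Let $\|m\|=9/10$ and $K_\pm=\pm m+K/10\subseteq K$.*

1. *If each row lies in $K_+\cup K_-$, any $1/4$-solution determines whether all rows lie in $K_+$.*
2. *There is an integer $1\le k\le\min\{d,CT\}$, independent of $m$, and a function $P:\mathbb R^d\to[0,1]$ of degree at most $k$, with $P\ge2/3$ on $K_+$ and $P\le1/3$ on $K_-$.*

*Proof.* If all rows lie in $K_+$, then $\sigma\ge0.8$, so $\langle m,\bar x\rangle\ge0.45$. If some row lies in $K_-$, its payoff is at least $-1/4$ because $\sigma\ge0$, so $\langle m,\bar x\rangle\le0.35$.

Hence the solver computes $\mathrm{AND}_n\circ g$, where $g$ distinguishes the encodings of $K_+$ from those of $K_-$. By (F2), $Q(g)=O(Q(n,1/4)/\sqrt n)$. Apply (F1). ∎

**Theorem 2.** *Let the norm have type $p$ with constant $\tau$, let $1<r<p$, and let $k$ be as in Lemma 2. For every $x\in X$ there is a random $k$-sparse vector $w$ with $\mathbb Ew=x$ and*

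$$\big(\mathbb E|\langle w,a\rangle|^r\big)^{1/r}\le V:=\frac{C\tau}{p-r}\,(k\log4d)^{1/r}\qquad\text{for all }a\in K.$$

For the proof, fix $a_1,\dots,a_N\in K$ whose convex hull contains $K/2$. For a positive probability vector $D$, define

$$|w|=\Big(\sum_iD_i|\langle w,a_i\rangle|^r\Big)^{1/r},\qquad\rho(m)=\max\{\langle w,m\rangle:\ w\text{ is }k\text{-sparse},\ |w|\le1\}.$$

Let $\xi_i$ be independent with $\mathbb Ee^{\mathrm it\xi_i}=e^{-|t|^r}$, and put $b=\sum_iD_i^{1/r}\xi_ia_i$. Then $\mathbb Ee^{\mathrm i\langle w,b\rangle}=e^{-|w|^r}$. The next lemma, and the tail bound $\Pr[|\xi_i|>u]\le6u^{-r}$, are proved in Appendix A.

**Lemma 3.** *If $P:\mathbb R^d\to[0,1]$ has degree at most $k$, then for every $m$ the function $t\mapsto\mathbb EP(b+tm)$ is Lipschitz with constant $C\rho(m)(k\log4d)^{1/r}$.*

*Proof of Theorem 2.* First we bound the noise. The variables $Y_i=D_i^{1/r}|\xi_i|$ satisfy $\sum_i\Pr[Y_i>u]\le6u^{-r}$. So the event $\mathcal E=\{\max_iY_i\le240\}$ has probability at least $39/40$. Conditioning on the $Y_i$ and using type,

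$$\mathbb E\big[\|b\|^p1_{\mathcal E}\big]\le\tau^p\int_0^{240}6p\,u^{p-1-r}\,du\le\frac{C\tau^p}{p-r}.$$

Thus $\|b\|\le G/10$ with probability at least $19/20$, where $G=C\tau/(p-r)$.

Take $m$ and $P$ from Lemma 2. Then $\mathbb EP(b/G+m)-\mathbb EP(b/G-m)\ge1/4$. Lemma 3, applied to $P(\cdot/G)$ between $t=-G$ and $t=G$, gives

$$\|m\|\le V_0\,\rho(m),\qquad V_0=CG(k\log4d)^{1/r}.$$

By homogeneity this holds for all $m$. Both sides are support functions, so

$$X\subseteq\operatorname{conv}\{w:\ w\text{ is }k\text{-sparse},\ |w|\le V_0\}. \tag{2}$$

It remains to remove the dependence on $D$. Fix $x\in X$, and let $w$ range over finitely supported $k$-sparse random vectors with mean $x$. The vectors $(\mathbb E|\langle w,a_i\rangle|^r)_{i\le N}$ form a convex subset of $\mathbb R^N_{\ge0}$. Suppose this set misses $(-\infty,2V_0^r)^N$. By separation, some probability vector has inner product at least $2V_0^r$ with all its points. Mix that vector with the uniform one, giving the latter weight $1/3$. The resulting positive $D$ has $\mathbb E|w|^r\ge\frac43V_0^r$ for every admissible $w$, contradicting (2).

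So some $w$ has $\mathbb E|\langle w,a_i\rangle|^r<2V_0^r$ for all $i$. Convexity extends this to $K/2$, and $V=4V_0$ works. ∎

*Proof of Theorem 1(a).* Put $s=q+1/\log4d$ and $r=s/(s-1)$, so that $p-r\ge1/(q^2\log4d)$. By symmetrization, the average of $u$ independent copies of $\langle w,a\rangle$ has $L_r$ error at most $2Vu^{-1/s}$. Take $u=\lceil(6V/\delta)^s\rceil$. Since $1+s/r=s$ and $k^s\le ek^q$, we obtain a classical estimator of cost

$$ku\le T^q\,(q\tau\log(4d)/\delta)^{O(q)}.$$

Lemma 1 gives the first bound.

For $p=2$ we also need $Q(n,1/4)=\Omega(\sqrt n+\sqrt d)$. The first term follows from the proof of Lemma 2. For the second, run a $Q$-query solver on the zero matrix and pick a column $j$ of total query weight at most $Q/d$. Consider the two matrices whose rows all equal $e_j/\|e_j\|$, or all equal its negative. They have no common $1/4$-solution, while the hybrid argument puts their final states within $4Q/\sqrt d$ of each other. ∎

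Part (b) needs no type assumption because a fast algorithm itself forces one. We prove this in Appendix A.

**Lemma 4.** *If $n\ge CT^2$, the norm has type $p$ with $q=O(\log T)$ and $\tau=T^{O(1)}$.*

*Proof of Theorem 1(b).* If $n<CT^2$, read the whole matrix. Otherwise combine Lemma 4 with part (a). ∎

## 4 A Quantum Algorithm with a Super-Quadratic Speedup

Fix $q>2$ and an integer $L\ge2$. Put $\kappa=\lceil4q/(q-2)\rceil$ and $H=5\kappa L^2$. Let $\Lambda\ge\max\{\Lambda_0,H^{10}\}$ be a power of two, where $\Lambda_0$ is a large absolute constant, and put $B=\Lambda^L$.

**Theorem 3.** *For these parameters, the norm constructed below has dimension $d=B^{\Theta(H)}$, has type $p$ with constant $3$, and satisfies, for all $n$ and $\epsilon$,*

$$Q(n,\epsilon)\le\big(\sqrt n\,B^{1/q}+d\big)\,(\Lambda\log(4n)/\epsilon)^{O(q)}.$$

Section 6 shows that the same norm requires $nB/100$ classical queries.

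### 4.1 The norm

Set $\eta=B^{-1/q}/9$, $k=B^\kappa$, $S=k^9$ and $M=2^{B^2}$. Let $\mathbb F$ be the field with $B^H$ elements. Note that $k^{1/2-1/p}\le B^{-2}$ and $|\mathbb F|\ge k^{20}$.

**Coordinates.** A row has $S$ *pages*, and each page has $H$ *tables*. For each level $l=1,\dots,L$, there are $5\kappa L$ tables with $\Lambda^l$ *cells* each. One table of level $L$ is called *special*. Write $B_c$ for the size of the table containing cell $c$.

A cell holds a *scalar* in $\mathbb R$ and a *tag* in $\mathbb R^{\mathbb F^2}$. Tags carry the root-mean-square norm, and $|\cdot|$ denotes the resulting Euclidean norm on a cell. Thus $d=B^{\Theta(H)}$ and $\log d\le\Lambda^{1/4}$. Define

$$\|a\|_\circ=\Big(\frac1S\sum_{s,c}|a_{s,c}|^p\Big)^{1/p},\qquad\|a\|_E=\Big(\frac1S\sum_{s,c}|a_{s,c}|^2\Big)^{1/2}.$$

The first norm has type $p$ with constant $1$, and $\|a\|_\circ\le\sqrt{HB}\,\|a\|_E$.

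**Records and tags.** A *record* is an element $r\in\mathbb F$. Disjoint blocks of its bits address one cell in each table. Let $\chi_{\alpha,\beta}(i,j)=(-1)^{\operatorname{Tr}(\alpha i+\beta j)}$. The spaces

$$E_r=\operatorname{span}\{\chi_{\alpha,\alpha^3+r}:\alpha\in\mathbb F\}$$

form an orthogonal decomposition of the tag space. A *random tag for $r$* is $u=|\mathbb F|^{-1/2}\sum_\alpha g_\alpha\chi_{\alpha,\alpha^3+r}$, with independent standard Gaussians $g_\alpha$. Each entry of $u$ is standard Gaussian. The covariance of two distinct entries is the average of an additive character over a polynomial of degree $1$ or $3$. By Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38), its absolute value is at most $2|\mathbb F|^{-1/2}$.

**Atoms.** A *random atom* has independent pages, each formed as follows. Choose a uniform record $r$ and a random tag for it, and place that tag in the $H$ cells addressed by $r$. In the special table, give cell $c$ the scalar $1[r\text{ addresses }c]-1/B$. Everything else is zero.

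Draw independent atoms $\phi_1,\dots,\phi_M$, and write $\Phi\lambda=\sum_z\lambda_z\phi_z$. Let $\Sigma$ be the set of $k$-sparse $\lambda$ with $\|\lambda\|_p\le1$. Our norm has unit ball

$$K=\operatorname{conv}\Phi(\Sigma)+\{e:\|e\|_\circ\le\eta\}. \tag{3}$$

Let $m$ have scalar $1/B$ in every special cell, and be zero elsewhere. Let $f(a)$ be the sum of all special scalars of $a$, divided by $S$. Then $f$ vanishes on atoms, and $|f|\le\eta B^{1/q}=1/9$ on $K$ by Hölder's inequality. Since $f(m)=1$ and $\|m\|_\circ=9\eta$, we get $\|m\|=9$.

**Good pages.** Let $\Sigma'\subset\Sigma$ consist of the vectors with entries in $k^{-1/p}\mathbb Z$. Fix $\lambda\in\Sigma'$ and a page. For $z\in\operatorname{supp}\lambda$, write $z\in c$ if the record of $\phi_z$ on this page addresses $c$. Put

$$h_c=\max\big\{B_c^{-1/p},\ \max_{z\in c}|\lambda_z|\big\}.$$

The page is *good for $\lambda$* if the following hold.

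- **(G1)** The atoms in $\operatorname{supp}\lambda$ have distinct records.
- **(G2)** In every cell $c$, all entries of $\Phi\lambda$ have absolute value at most $\Lambda h_c$.
- **(G3)** Every $z$ with $|\lambda_z|^p\ge\Lambda/B$ lies in a cell $c(z)$ that contains no other $z'$ with $|\lambda_{z'}|\ge|\lambda_z|$, and that satisfies $|\lambda_z|^{-p}\le B_{c(z)}\le\Lambda^2|\lambda_z|^{-p}$.

Write $\hat\phi$ for $\phi$ with its tag entries rounded toward zero to multiples of $\eta/H$. Then $\hat\phi_z\in K$.

**Lemma 5.** *The atoms can be chosen so that:*

1. *Every tag drawn has norm in $[1/2,2]$.*
2. *$\|\Phi\lambda\|_E\le3\sqrt H\,\|\lambda\|_2$ for every $k$-sparse $\lambda$.*
3. *For every $\lambda\in\Sigma'$, all but a fraction $k^{-3}$ of the pages are good.*
4. *For either sign, no classical algorithm with at most $B$ queries distinguishes $\pm(m+\hat\phi_z)$, with $z$ uniform, from $\pm(m+\hat\phi)$, with $\phi$ a fresh random atom, with advantage above $1/200$.*

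The proof is in Appendix B. Fix such atoms from now on.

**Lemma 6.** *The norm has type $p$ with constant $3$. Every $a\in K$ can be written as $\Phi\lambda+e$ with $\lambda\in\Sigma'$ and $\|e\|_\circ\le3\eta$.*

*Proof.* Both claims use the inequality

$$\sqrt{HB}\cdot3\sqrt H\cdot k^{1/2-1/p}\le\eta. \tag{4}$$

For type, convexity reduces us to bounding the $L_p$ norm of $\|\sum_i\zeta_it_i(\Phi\lambda_i+e_i)\|$, where $t_i\ge0$, $\sum t_i^p=1$, $\lambda_i\in\Sigma$ and $\|e_i\|_\circ\le\eta$. The $e_i$ contribute at most $1$.

Put $\omega_z=(\sum_it_i^2\lambda_{i,z}^2)^{1/2}$, so that $\|\omega\|_p\le1$, and let $J$ index its $k$ largest entries. The restriction of $\sum_i\zeta_it_i\lambda_i$ to $J$ is $k$-sparse, and its $\ell_p$ norm has $p$-th moment at most $1$. So it contributes at most $1$. Outside $J$ we have $\omega_z\le k^{-1/p}$, and therefore

$$\mathbb E\Big\|\sum_i\zeta_it_i\Phi(\lambda_i|_{J^c})\Big\|_E^2\le9H\sum_{z\notin J}\omega_z^2\le9Hk^{1-2/p}.$$

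By (4), this part also contributes at most $1$.

For the decomposition, any $\mu\in\operatorname{conv}\Sigma$ has $\|\mu\|_p\le1$ and $\|\mu\|_1\le k^{1/q}$. Sort its entries by magnitude into blocks of size $k$. The $\ell_2$ norms of all blocks after the first sum to at most $\|\mu\|_1/\sqrt k\le k^{1/2-1/p}$. Rounding the first block toward zero into $\Sigma'$ changes it by at most $k^{1/2-1/p}$ in $\ell_2$. By Lemma 5(2) and (4), each of these two errors adds at most $\eta$ to the noise in (3). ∎

### 4.2 Estimating every payoff

Fix $x\in X$ and $a\in K$. Read $a$ to accuracy $\delta\eta/4$ in $\|\cdot\|_\circ$. This changes the payoff by at most $\delta/4$, so we may regard the entries as exact, with $a=\Phi\lambda+e$, $\lambda\in\Sigma'$ and $\|e\|_\circ\le4\eta$. The algorithm never computes this decomposition.

Index cells by $j=(s,c)$. Since $K$ contains the $\|\cdot\|_\circ$-ball of radius $\eta$, we can write

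$$\langle x,a\rangle=\frac1{\eta S}\sum_j\langle\xi_j,a_j\rangle,\qquad\frac1S\sum_j|\xi_j|^q\le1, \tag{5}$$

with known $\xi_j$. Our aim is to sample cells in proportion to $|a_j|^p$ as well as $|\xi_j|^q$.

**Decoding a cell.** For each $h\in\{1,\frac12,\dots,\frac1B\}$, let $y^h$ be the cell's tag with its entries clipped to $[-\Lambda h,\Lambda h]$. Two queries prepare

$$\frac1{|\mathbb F|}\sum_{i\in\mathbb F^2}|i\rangle\Big(\frac{y^h_i}{\Lambda h}|0\rangle+\sqrt{1-\Big(\frac{y^h_i}{\Lambda h}\Big)^2}\,|1\rangle\Big).$$

Measure the last qubit, and on outcome $0$ measure the decomposition $\bigoplus_rE_r$. Repeat $\Lambda^3$ times for each $h$. The cell's *list* consists of the observed records that address it. It has at most $\Lambda^4$ elements.

On a good page, suppose that $z\in c$, $|\lambda_z|=h_c$ and $|e_{s,c}|\le h_c/8$. Take $h\in[h_c,2h_c]$. Clipping is a contraction, and by (G2) it fixes the tag of $\Phi\lambda$. By (G1) and Lemma 5(1), the projection of $y^h$ on the space of $z$'s record has norm at least $3h_c/8$. Each trial therefore finds that record with probability at least $1/(32\Lambda^2)$, and

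$$\Pr[\text{the list of }c\text{ misses the record of }z]\le e^{-\Lambda/32}. \tag{6}$$

Think of all lists as drawn independently in advance. A run generates each one only when needed, and then remembers it. Two cells on a page, possibly equal, are *neighbors* if their lists intersect. A cell has at most $\Delta=H\Lambda^4$ neighbors, and decoding the cells addressed by its list finds them all.

> **Algorithm 2.** One sample for $\langle x,a\rangle$.
> 1. With probability $1/2$, select $j$ with probability $|\xi_j|^q/S$.
> 2. Otherwise choose a page, a table and a cell $c'$ of that table, each uniformly. On a fair coin, either select $c'$, or select each neighbor of $c'$ with probability $1/\Delta$.
> 3. If nothing was selected, output $Z=0$. If $j=(s,c)$ was selected, compute
> $$\pi_j=\frac1{2H}\Big(\frac1{B_c}+\sum_{c'\text{ neighbor of }c}\frac1{\Delta B_{c'}}\Big),\qquad\omega_j=\frac{\pi_j+|\xi_j|^q}2.$$
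> 4. In orthonormal entry coordinates on the cell, choose $i$ with probability $\xi_{j,i}^2/|\xi_j|^2$ and set $Y=|\xi_j|^2a_{j,i}/\xi_{j,i}$. If $\xi_j=0$, set $Y=0$. Output $Z=Y/(\eta\omega_j)$.

A run takes at most $\Lambda^9$ queries. Given the lists, cell $j$ is selected with probability exactly $\omega_j/S$. Given $j$ as well, $\mathbb EY=\langle\xi_j,a_j\rangle$ and $\mathbb EY^2\le|\xi_j|^2|a_j|^2$. Hence $\mathbb EZ=\langle x,a\rangle$, even when decoding fails.

Call $j$ *covered* if $|a_j|^p\le\Lambda^9\pi_j$.

**Lemma 7.** *Over the randomness of the lists, $\ \mathbb E\,\frac1S\sum_{j\text{ uncovered}}|a_j|^p\le(\Lambda^2\eta)^p$.*

*Proof.* On any page, $\sum_c|(\Phi\lambda)_{s,c}|^p\le((2H+2)\|\lambda\|_1)^p\le16H^2k$. By Lemma 5(3) and $\|e\|_\circ\le4\eta$, the bad pages contribute $O(\eta^p)$.

Now fix a good page and omit $s$. By (G2), $|(\Phi\lambda)_c|\le\sqrt2\Lambda h_c$. If $|e_c|>h_c/8$, then $|a_c|\le13\Lambda|e_c|$, so such cells contribute $O(\Lambda^p\eta^p)$ over all pages. Every other cell has $|a_c|\le2\Lambda h_c$. If also $h_c^p\le\Lambda/B_c$, then $|a_c|^p\le8H\Lambda^3\pi_c$ and $c$ is covered.

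In each remaining cell, $h_c=|\lambda_z|$ for some $z\in c$ to which (G3) applies. Note that $h_{c(z)}=|\lambda_z|$. There are two cases.

- Suppose $|e_{c(z)}|>|\lambda_z|/8$. Then $|a_c|\le16\Lambda|e_{c(z)}|$. The map $z\mapsto c(z)$ is injective and each $z$ lies in $H$ cells, so these cells contribute $O(H\Lambda^p\eta^p)$.
- Otherwise (6) applies to both $c$ and $c(z)$, and they are neighbors except with probability $2e^{-\Lambda/32}$. When they are, $\pi_c\ge|\lambda_z|^p/(2H^2\Lambda^6)$. Then $|a_c|^p\le8H^2\Lambda^8\pi_c$, and $c$ is covered. The exceptions contribute at most $8HB\Lambda^2e^{-\Lambda/32}\le\eta^p$.

The total is $O(H\Lambda^p\eta^p)\le(\Lambda^2\eta)^p$. ∎

*Proof of Theorem 3.* Write $Z=Z_1+Z_2$, according to whether the selected cell is covered or not. A covered cell has

$$|\xi_j||a_j|\le(2\omega_j)^{1/q}(2\Lambda^9\omega_j)^{1/p}\le2\Lambda^9\omega_j,$$

so $\mathbb EZ_1^2\le V^2$ with $V=2\Lambda^9/\eta$. Every cell has $|\xi_j|^p\le(2\omega_j)^{p-1}$, so Lemma 7 gives $\mathbb E|Z_2|^p\le2\Lambda^{2p}\le2\Lambda^4$.

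Clip $Z$ to $[-W,W]$, where $W=8V^2/\delta+(16\Lambda^4/\delta)^{q-1}$. The bias is at most $V^2/W+2\Lambda^4W^{1-p}\le\delta/4$. The second moment is at most $V^2+2\Lambda^4W^{2-p}\le3\Lambda^4W$.

Defer the measurements and apply (F3) with error $\delta/2$. This gives a quantum payoff estimator of cost $B^{1/q}(\Lambda/\delta)^{O(q)}$. Lemmas 1 and 6 finish the proof. ∎

## 5 Applications

The same bounds hold for the approximate Carathéodory problem in a general norm.

**Corollary 1.** *Let the norm have type $p$ with constant $\tau$. Given entry queries to $v_1,\dots,v_n\in K$ and a known $u$ in their convex hull, one can find, with probability at least $2/3$, an average of $\lceil(C\tau/\epsilon)^q\rceil$ of these points (with repetition) within distance $\epsilon$ of $u$. The classical query cost obeys the bound of Theorem 1(a). For the norms of Section 4, the quantum query cost obeys the bound of Theorem 3.*

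*Proof.* The rows $(v_i-u)/2$ lie in $K$ and give $\sigma=0$. Use the second output of Algorithm 1 at error $\epsilon/2$. ∎

## 6 Classical Lower Bounds

**Theorem 4.** *For the norm of Section 4 and every $n$, we have $R(n,1/4)\ge nB/100$.*

*Proof.* Let $\mathcal D_\pm$ be the law of $\pm(m+\hat\phi_z)/10$ for uniform $z$. We first show that $B/10$ classical queries distinguish $\mathcal D_+$ from $\mathcal D_-$ with advantage at most $0.22$. For each sign we change the input in three steps.

First, replace $\phi_z$ by a fresh random atom. By Lemma 5(4), this changes the acceptance probability by at most $1/200$. We may then let the algorithm see unrounded entries.

Second, replace the tag of each page by a vector of independent standard Gaussians, still copied into the $H$ addressed cells. Condition on all records, and put $\beta=2|\mathbb F|^{-1/2}$. Any $B$ entries of an original tag have a covariance matrix within $B\beta\le1/2$ of the identity in operator norm. So, given the vector $g$ of entries already seen in that tag, a new entry has law $N(\mu,1-\gamma)$, where

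$$\mu^2\le4B\beta^2\|g\|_2^2,\qquad0\le\gamma\le2B\beta^2.$$

The relative entropy of $N(0,1)$ with respect to this law is $O(\mu^2+\gamma^2)$. With independent entries, $\mathbb E\|g\|_2^2\le B$. The chain rule bounds the relative entropy of the transcripts by $O(B^3\beta^2)$. By Pinsker's inequality, this step costs at most $1/200$.

Third, set all special tables to zero. The resulting row is independent of the special addresses, and its law does not depend on the sign. Before this change, each special table was nonzero only in its addressed cell, because $m$ cancels the terms $-1/B$. A run on the blanked row queries such a cell with probability at most $1/10$.

The advantage is therefore at most $2(1/200+1/200+1/10)=0.22$.

Now suppose a solver makes at most $nB/100$ queries. Put an unknown row in a uniformly random position, and draw the other rows from $\mathcal D_+$. Run the solver and answer using Lemma 2(1) with center $m/10$. If the solver tries to exceed $B/10$ queries to the unknown row, stop and answer "$-$".

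Under $\mathcal D_+$ the position is independent of the matrix, so we stop with probability at most $1/10$ and answer "$+$" with probability at least $2/3-1/10$. Under $\mathcal D_-$ we answer "$+$" with probability at most $1/3$. The advantage is at least $7/30>0.22$, a contradiction. ∎

*Proof of Theorem 1(c) and (d).* For $n=d^2$ we have $\log4n\le\Lambda$, so Theorems 3 and 4 give

$$T\le B^{1/q}\Lambda^{O(q)},\qquad R(n,1/4)\ge nB/100. \tag{7}$$

Fix $q$, let $L\to\infty$, and take the least admissible $\Lambda$. Then $\Lambda=(\log d)^{O(1)}$, so (7) gives $R\ge nT^q/(\log d)^{O(q^2)}$. Moreover $\log d$ is polynomial in $L$, while $B\ge2^L$. By part (a), $T$ exceeds every fixed power of $\log d$.

Next fix $q$, put $\gamma=(1/2-1/q)/2$, and fix $L$ so large that the factor $\Lambda^{O(q)}$ in (7) is at most $B^\gamma$. Then $R\ge Q^2B^{2\gamma}/100$. As $\Lambda\to\infty$, the quantity $Q\le nd$ is bounded by a fixed power of $B$. This proves (c).

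For (d), let $q\to\infty$ through the integers, take $L=q^2$, and take the least admissible $\Lambda=q^{\Theta(1)}$. Then

$$\log T=O(q\log q),\qquad\log B=\Theta(q^2\log q),\qquad\log d=q^{O(1)}.$$

Part (b) forces $\log T=\Omega(q)$. Hence $\log d=(\log T)^{O(1)}$ and $\log B=\Omega(\log^2T/\log\log T)$. ∎

## 7 Conclusions

For a norm ball against the simplex, Rademacher type determines the largest quantum saving per row at constant error. Up to logarithms it is the power $q$ for type $p$, and over all norms it is quasi-polynomial. We leave three questions open.

- Can the sampler of Theorem 2 be computed efficiently from the quantum circuit and a description of the norm?
- Does a naturally occurring norm have a super-quadratic speedup?
- Is the factor $\log\log T$ between parts (b) and (d) necessary?

## Appendix A. The Classical Algorithm: Proof Details

**Stable tails.** The variable $\xi_i$ has Lévy measure $\nu_0(du)=c_r|u|^{-1-r}du$, normalized by $\int(1-\cos u)\,d\nu_0=1$. Since $1-\cos u\ge u^2/3$ on $[-1,1]$, we have $2c_r/(2-r)\le3$. Thus, for every $v>0$,

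$$\nu_0(|u|>v)\le3v^{-r},\qquad\int_{|u|\le v}u^2\,d\nu_0\le3v^{2-r}. \tag{8}$$

Split $\xi_i$ into its jumps above and below $v$, and apply Chebyshev's inequality to the latter part. This gives $\Pr[|\xi_i|>v]\le6v^{-r}$.

### Proof of Lemma 3

Put $F(t)=\mathbb EP(b+tm)$ and $\rho=\rho(m)$. We bound a high derivative of $F$ and then apply the inequality of Kolmogorov (1939): for functions on $\mathbb R$ and $j\ge2$,

$$\|F'\|_\infty\le\tfrac\pi2\,\|F\|_\infty^{1-1/j}\,\|F^{(j)}\|_\infty^{1/j}. \tag{9}$$

*Step 1: reduce to $k$ coordinates.* Let $a_J$ denote $a$ with the entries outside $J$ set to zero. The function $\sum_{J\subseteq S}(-1)^{|S\setminus J|}P(a_J)$ depends only on $a_S$, is bounded by $2^{|S|}$, and vanishes when $|S|>k$. These functions sum to $P$. Grouping them gives

$$P(a)=\sum_{|S|=k}P_S(a_S),\qquad\sum_S\|P_S\|_\infty\le(4d)^k. \tag{10}$$

Fix $S$. Restrict $|\cdot|$ to $\mathbb R^S$ and let $|\cdot|_*$ be its dual norm, so that $|m_S|_*\le\rho$. Work in an Auerbach basis and its dual basis. Then

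$$\|w\|_\infty\le|w|\le\|w\|_1,\qquad\|y\|_\infty\le|y|_*\le\|y\|_1.$$

The basis vectors have $|\cdot|$-norm $1$, so Minkowski's inequality gives $\sum_iD_i|a_{i,S}|_*^r\le k^r$.

*Step 2: remove the large jumps.* The Lévy measure $\nu$ of $b_S$ is the $D$-average of the images of $\nu_0$ under $u\mapsto ua_{i,S}$. By (8) and the last bound,

$$\nu(|y|_*>k)\le3,\qquad\int_{|y|_*\le k}|y|_*^2\,d\nu\le3k^2.$$

Write $b_S=b'+b''$ in law, with independent symmetric summands, where $b'$ has Lévy measure $\nu'=\nu|_{\{|y|_*\le k\}}$. We use $\cosh u\cos v-1\le(\cosh u-1)+(\cos v-1)$, and $\cosh u-1\le u^2$ for $|u|\le1$. For $|\theta|\le1/k$, they give

$$\big|\mathbb Ee^{\langle\theta+\mathrm iw,b'\rangle}\big|=\exp\int\big(\cosh\langle\theta,y\rangle\cos\langle w,y\rangle-1\big)\,d\nu'\le e^{3+6-|w|^r}.$$

Here $3$ bounds the hyperbolic term, and $6$ accounts for the removed jumps.

*Step 3: differentiate the density.* By Fourier inversion, $b'$ has a smooth density $\varphi$. For each such $\theta$,

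$$\varphi(y)=(2\pi)^{-k}\int e^{-\langle\theta+\mathrm iw,y\rangle}\,\mathbb Ee^{\langle\theta+\mathrm iw,b'\rangle}\,dw.$$

Differentiate $j$ times along $m_S$, and then choose $\theta$ with $\langle\theta,y\rangle=|y|_*/k$. This yields

$$|\partial^j\varphi(y)|\le(2\pi)^{-k}e^{9-|y|_*/k}\rho^j\int(1+|w|)^je^{-|w|^r}\,dw.$$

We have $(1+u)^je^{-u^r/2}\le(2j^{1/r})^j$ for $u\ge0$. Comparison with $\|\cdot\|_\infty$ gives

$$\int e^{-|w|^r/2}\,dw\le e^{1/2}(4k)^k,\qquad\int e^{-|y|_*/k}\,dy\le(2k^2)^k.$$

Therefore $\|\partial^j\varphi\|_{L_1}\le e^{10}(2k^3)^k(2\rho j^{1/r})^j$.

*Step 4: interpolate.* We can write $\mathbb EP_S(b_S+tm_S)=\mathbb E\int P_S(y+b'')\varphi(y-tm_S)\,dy$. With (10), this gives

$$\|F^{(j)}\|_\infty\le e^{10}(8dk^3)^k(2\rho j^{1/r})^j.$$

Take $j=\lceil2k\log4d\rceil$, so that $(8dk^3)^{k/j}\le e^2$. Since $\|F\|_\infty\le1$, inequality (9) gives $\|F'\|_\infty\le C\rho j^{1/r}$. ∎

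### Proof of Lemma 4

Let $\gamma=1/800$ and $N=\lceil C_1T^2\rceil\le n$, where $C_1$ is a large constant. We claim that

$$\mathbb E\Big\|\sum_{i\le N}\zeta_ia_i\Big\|\le(1-\gamma)N\qquad\text{for all }a_1,\dots,a_N\in K. \tag{11}$$

Suppose not. Then at least half of the sign vectors give norm at least $(1-2\gamma)N$. For each of them, a norming $x\in X$ has $\zeta_i\langle x,a_i\rangle\ge3/4$ outside a set of at most $N/100$ indices. There are at most $2^{0.081N}$ such sets. So for one of them, at least $2^{0.909N-1}$ sign patterns occur on its complement. This exceeds $2^{0.812N}\ge\sum_{i\le N/4}\binom Ni$. By the Sauer–Shelah lemma, there are $h+1>N/4$ vectors $v_0,\dots,v_h$ among the $a_i$ on which $X$ realizes every sign pattern with margin $3/4$.

Form $h$ blocks of $\lfloor n/h\rfloor$ rows. In block $i$, one unknown row is $\zeta_iv_i$. All other rows of the matrix equal $v_0$. Then $\sigma\ge3/4$, and a $1/4$-solution reveals each $\zeta_i$ as the sign of $\langle\bar x,v_i\rangle$. Finding one sign is a search problem of cost $\Omega(\sqrt{n/h})$. Applying (F2) to the parity of the signs gives $Q(n,1/4)=\Omega(\sqrt{nh})$. Hence $h=O(T^2)$, a contradiction for large $C_1$. This proves (11).

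Let $\nu_u$ be the least constant such that $\mathbb E\|\sum_{i\le u}\zeta_ia_i\|^2\le\nu_u\,u\sum_i\|a_i\|^2$ for all vectors $a_i$. Grouping the terms and giving each group an extra random sign shows that $\nu_{uv}\le\nu_u\nu_v$.

To bound $\nu_N$, normalize $t_i=\|a_i\|$ so that $\sum t_i^2=N$, and put $D=\sum(t_i-1)^2$. The expected norm of the signed sum is at most $\sum t_i=N-D/2$. By (11), it is also at most $(1-\gamma)N+\sqrt{ND}$. Splitting at $D=\gamma^2N/4$ shows that it is at most $(1-\gamma^2/8)N$. The norm never exceeds $N$, so

$$\nu_N\le1-\gamma^2/8=:N^{-2\theta},\qquad\theta=\Theta(1/\log T).$$

Pad with zeros to the next power of $N$. It follows that a signed sum of any $u$ vectors of norm at most $1$ has $L_2$ norm at most $\sqrt N\,u^{1-\theta}$.

Finally set $q=2/\theta$. If $\sum\|a_i\|^p=1$ and the norms decrease, then $\|a_i\|\le i^{-1/p}$. The block $2^j\le i<2^{j+1}$ contributes at most $\sqrt N\,2^{j(1-\theta-1/p)}=\sqrt N\,2^{-j/q}$. Summing over $j$ gives $\tau=O(q\sqrt N)=T^{O(1)}$. ∎

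## Appendix B. The Quantum Algorithm: Proof Details

### Proof of Lemma 5

We show that all four properties hold together with probability tending to $1$ as $\Lambda_0\to\infty$, uniformly in the other parameters.

*Property 1.* A squared tag norm is an average of $|\mathbb F|$ independent squared Gaussians. The failure probability is at most $MSe^{-\Omega(|\mathbb F|)}$.

*Property 2.* Take the inner product of corresponding pages of two distinct atoms, and replace it by zero if either tag has norm above $2$. This variable is bounded by $4H+1$. It has mean zero, because the scalars are centered, tags are symmetric, and tag norms are independent of records. Hoeffding's inequality and property 1 then bound the $\|\cdot\|_E$-inner product of every two distinct atoms by $1/k$ in absolute value, except with probability $2M^2e^{-\Omega(S/(k^2H^2))}$. Since $\|\phi_z\|_E^2\le4H+1$, Gershgorin's theorem gives $\|\Phi\lambda\|_E^2\le(4H+2)\|\lambda\|_2^2$.

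*Property 3.* Fix $\lambda\in\Sigma'$ and a page. Condition (G1) fails with probability at most $k^2/|\mathbb F|\le k^{-18}$.

For (G3), take the least level $l$ with $\Lambda^l\ge\Lambda|\lambda_z|^{-p}$. Then $l\le L$ and $\Lambda^l\le\Lambda^2|\lambda_z|^{-p}$. At most $|\lambda_z|^{-p}$ atoms have a coefficient as large as $|\lambda_z|$. In each table of level $l$, independently, $z$ collides with another of them with probability at most $1/\Lambda$. So (G3) fails with probability at most $k\Lambda^{-5\kappa L}=k^{-4}$.

For (G2), fix $c$ and put $\theta=B_c^{-1/p}$. Call $z$ *large* if $|\lambda_z|>\theta$, and *small* otherwise. The expected number of large atoms in $c$ is at most $1$, and

$$\mathbb E\sum_{\text{small }z\in c}\lambda_z^2\le\theta^{2-p}/B_c=\theta^2.$$

By Bernstein's inequality, the following hold except with probability $e^{-\Omega(\sqrt\Lambda)}$:

- the cell contains at most $\sqrt\Lambda$ large atoms;
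- $\sum_{\text{small }z\in c}\lambda_z^2\le\sqrt\Lambda\,\theta^2$;
- $\big|\sum_{\text{small }z}\lambda_z(1[z\in c]-1/B_c)\big|\le\sqrt\Lambda\,\theta$.

Also $B_c^{-1}\sum_{\text{large }z}|\lambda_z|\le\theta$. Thus the scalar has absolute value at most $3\sqrt\Lambda\,h_c\le\Lambda h_c$. Given the records, each tag entry is Gaussian with variance at most $2\sqrt\Lambda\,h_c^2$, so it exceeds $\Lambda h_c$ in absolute value with probability $e^{-\Omega(\Lambda)}$. Hence (G2) fails with probability at most $de^{-\Omega(\sqrt\Lambda)}\le k^{-4}$, using $\log k\le\log d\le\Lambda^{1/4}$.

A page is therefore bad with probability at most $k^{-3}/2$. Pages are independent, so more than a fraction $k^{-3}$ are bad with probability at most $e^{-k^3/2}$. A union bound over $|\Sigma'|\le(3kM)^k=e^{O(k^2)}$ vectors proves the property.

*Property 4.* Under property 1, every tag entry has absolute value at most $2|\mathbb F|$. So all entries of all $\pm(m+\hat\phi_z)$ lie in a fixed alphabet of size $d^{O(1)}$. There are $d^{O(B)}$ events that prescribe values from this alphabet at up to $B$ coordinates. By Hoeffding's inequality, the frequency of each among the $M$ atoms is within $M^{-1/3}$ of its probability, except with total probability $d^{O(B)}e^{-2M^{1/3}}$.

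The leaves of a depth-$B$ decision tree reached by the chosen atoms are events of this kind. Summing the positive differences over these leaves bounds the total variation distance between the two transcripts by $d^{O(B)}M^{-1/3}\le1/200$. A randomized algorithm is a mixture of such trees. ∎
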